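# Locally Private Linear Queries in $L_p$: The Euclidean Rate Persists up to $p=4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error norm affects the estimation of arbitrarily many linear queries under $\epsilon$-local differential privacy (LDP). Each of $n$ users holds an item drawn from an unknown distribution on a domain of size $J$. Let $\gamma=\log(J)/(n\epsilon^2)$. When the columns of the queries matrix lie in the unit $L_2$ ball, $L_2$ error $O(\gamma^{1/4})$ is known to be attainable for any number of queries. No such guarantee is possible in $L_1$ or $L_\infty$. We determine what happens in between.

For columns in the unit $L_p$ ball and error measured in $L_p$, $1<p<\infty$, the optimal error in the high-dimensional regime is
$$\gamma^{\,\min\left\{\frac{p-1}{2p},\ \frac14,\ \frac1p\right\}}.$$
This is tight up to constants for $p\ne4$, and up to a polylogarithmic factor in $1/\gamma$ for $p=4$. Thus the Euclidean exponent holds exactly on the interval $2\le p\le4$. Our protocols use one bit per user. For $p<4$ they are non-interactive, while for $p>4$ the best non-interactive protocol loses a factor $\Theta(\log^{1/p}(1/\gamma))$.

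For bounded queries, we also show that the optimal mean error on the worst $\rho$ fraction of the queries is $\Theta(\min\{1,(\gamma/\rho)^{1/4}\})$. The number of users therefore grows as $1/\rho$, where the $L_2$ guarantee gives $1/\rho^2$.

## 1 Introduction

In the local model of differential privacy [W65, DMNS06, KLNRS11], users randomize their data before anyone else sees it. No curator needs to be trusted, but the noise is large, and the number of users required often grows polynomially with the dimension of the problem.

Offline linear queries are a notable exception. Here a server publishes a matrix $A\in\mathbb R^{d\times J}$, the users hold independent items from an unknown distribution $\mu$ on $[J]$, and the server must estimate $A\mu$. Bassily [Bas19] and Błasiok, Bun, Nikolov and Steinke [BBNS19] brought the projection technique of [NTZ13] to the local model. If the columns of $A$ have bounded $L_2$ norm, then $O(\log(J)/(\epsilon^2\alpha^4))$ users suffice for $L_2$ error $\alpha$, regardless of $d$.

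**Average versus worst-case error:** This phenomenon depends on the norm. In $L_1$, the identity matrix already requires a number of users polynomial in $J$ [DJW13]. In $L_\infty$, so do parity queries [KLNRS11, ENU20]. Moreover, an $L_2$ guarantee gives only weak control of the largest errors, a limitation stressed in [ENU20].

In this work, we ask which $L_p$ norms admit dimension-free estimation, and at what rate. All of them do, apart from the two endpoints. The rate changes its form at $p=2$, as one might expect, and again at $p=4$.

### 1.1 Results and comparison to previous works

Table 1 lists our bounds. Throughout, $\epsilon\le1$ and $\gamma=\log(J)/(n\epsilon^2)$.

| Error metric | Interactive (this work) | Non-interactive (this work) | Implied by [Bas19, BBNS19] |
|---|---|---|---|
| $L_p$, $1<p<2$ | $\gamma^{(p-1)/(2p)}$ | $\gamma^{(p-1)/(2p)}$ | – |
| $L_2$ | $\gamma^{1/4}$ | $\gamma^{1/4}$ | $\gamma^{1/4}$ |
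| $L_p$, $2<p<4$ | $\gamma^{1/4}$ | $\gamma^{1/4}$ | $\gamma^{1/(2p)}$ (†) |
| $L_4$ (∗) | $\gamma^{1/4}$ | $(\gamma\log\frac e\gamma)^{1/4}$ | $\gamma^{1/8}$ (†) |
| $L_p$, $p>4$ | $\gamma^{1/p}$ | $(\gamma\log\frac e\gamma)^{1/p}$ | $\gamma^{1/(2p)}$ (†) |
| Worst $\rho$ fraction of bounded queries | $(\gamma/\rho)^{1/4}$ | $(\frac\gamma\rho\log\frac e\rho)^{1/4}$ | $(\gamma/\rho^2)^{1/4}$ |

*Table 1: Optimal errors for worst-case $d$, capped at $1$, up to factors depending only on $p$. The upper bounds hold for all $d$ and $J$. The lower bounds hold for $C_0\log J\le n\epsilon^2\le J^{1/3}$. (∗) In this row our upper bound exceeds the displayed lower bound by $\log^{5/4}(e/\gamma)$. (†) Only for matrices with entries bounded by $d^{-1/p}$.*

**General queries in $L_p$:** We assume only that every column of $A$ has $L_p$ norm at most $1$. Theorem 4.2 gives the upper bounds and Theorem 5.1 the lower bounds. We know of no earlier dimension-free guarantee for this class with $p\neq2$.

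Mean estimation in $L_p$ and other symmetric norms was studied through statistical queries in [FGV17, LNRW19]. Those algorithms allow an unrestricted domain and make at least $d$ queries. The identity matrix under $L_p$ loss was studied in [YB18]. For $p=2$, our lower bound confirms the conjecture in [Bas19] that the factor $\log^{1/4}J$ is necessary. That case needs only standard techniques, and we claim no priority for it.

**Bounded queries:** For entries in $[-1,1]$, we show that $\Theta(\log(J)/(\rho\beta^4\epsilon^2))$ users are necessary and sufficient for mean error $\beta$ on the worst $\rho$ fraction of the queries. This explains the role of $p=4$. A protocol can be forced to err by $\gamma^{1/4}$ on a constant fraction of the queries, or by a constant on a $\gamma$ fraction. These two error vectors have the same $L_4$ norm, up to constants. The first dominates below $4$ and the second above it.

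**Interaction:** Our interactive protocols are sequential, and the corresponding lower bounds allow full interaction. Interaction is used only to select the worst-answered query in a random batch. A related logarithmic saving is known for sparse mean estimation [ACST22].

**Techniques:** For bounded queries we replace projection by multiplicative weights [HR10], driven by random batches of queries. Feldman [Fel17] used multiplicative weights with random queries in the statistical query model.

To pass to general matrices, we construct a random bounded query whose answers control the $L_p$ error with no loss in $d$ (Lemma 4.1). The construction borrows from consistent weighted sampling [MMT10] and from the series representation of stable laws [LWZ81]. The resulting inequality belongs to the family of extensions of Grothendieck's theorem to operators $\ell_1\to\ell_p$ [Kwa68, Ben77]. We prove the form we need directly.

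## 2 Preliminaries and Definitions

Let $J\ge2$, let $\Delta_J$ be the probability simplex, and put $N=n\epsilon^2$. Logarithms are natural. The letters $c,C$ denote absolute constants, $c_p,C_p$ denote constants depending only on $p$, and $p'=p/(p-1)$.

### 2.1 $\epsilon$-Local Differential Privacy

A protocol runs for finitely many steps. In each step the server selects a user, based on public coins and the earlier messages. That user sends a finite string computed from her item, her private coins and the public history. The *transcript* consists of the public coins and all messages.

The protocol is *$\epsilon$-LDP* if, for every value of the public coins, changing one item changes the probability of any transcript by a factor of at most $e^\epsilon$. It is *sequential* if each user speaks at most once. It is *non-interactive* if, in addition, each message is computed without seeing the others.

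To treat both settings together, define for $x\ge1$
$$\ell(x)=\begin{cases}1&\text{in the interactive setting,}\\ \log(ex)&\text{in the non-interactive setting,}\end{cases}$$
and for $\gamma\le1$ put $\bar\gamma=\gamma\,\ell(1/\gamma)$.

### 2.2 Accuracy Definitions

Let $\mathcal C_p$ be the set of matrices whose columns have $L_p$ norm at most $1$. A different bound $r$ multiplies all errors by $r$. The *$L_p$ error* of a protocol with output $\hat y$ is $\sup_\mu\mathbb E\|\hat y-A\mu\|_p$. The expectation is over the users' i.i.d. items and all coins.

For a random variable $X$, let $X^*(u)=\inf\{\beta\ge0:\mathbb P(|X|>\beta)\le u\}$ be its decreasing rearrangement. View $y\in\mathbb R^d$ as the random variable $y_j$ with $j$ uniform, and define
$$\mathrm{top}_\rho(y)=\frac1\rho\int_0^\rho y^*(u)\,du .$$
This is the mean magnitude of the largest $\rho$ fraction of the entries, and it is nonincreasing in $\rho$. The *top-$\rho$ error* of a protocol is $\sup_\mu\mathbb E\,\mathrm{top}_\rho(\hat y-A\mu)$. By Jensen's inequality,
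$$d^{-1/p}\|y\|_p\ge\rho^{1/p}\,\mathrm{top}_\rho(y).\tag{1}$$

### 2.3 Probability facts

**Fact 2.1.** *Let $X$ be bounded, and let $m_k$ be the expected maximum of $k$ independent copies of $|X|$. For $s\ge1$,*
$$k\int_0^{1/k}X^*(u)\,du\le e\,m_k,\qquad \int_0^\infty\mathbb P(|X|>\beta)^{1/s}d\beta\le2e\sum_{i\ge0}2^{-i/s}m_{2^i}.$$

*Proof.* We have $m_k=\int_0^1X^*(u)\,k(1-u)^{k-1}du$, and $(1-u)^{k-1}\ge1/e$ for $u\le1/k$. This gives the first bound, and hence $\mathbb P(|X|>em_k)\le1/k$. For the second bound, split the integral at the nondecreasing points $em_{2^i}$. ∎

**Fact 2.2 (Arm selection).** *Consider $K$ arms with i.i.d. rewards in $[-2,2]$, and a budget of $m\ge K$ pulls. One can output an arm whose mean is within $C\sqrt{K\ell(K)/m}$ of the best mean, in expectation. In the non-interactive setting the pulls are fixed in advance.*

In the interactive setting, run the MOSS policy, whose expected regret is $O(\sqrt{Km})$ [AB09], and output the arm of a uniformly random pull. In the non-interactive setting, pull each arm $\lfloor m/K\rfloor$ times and output the empirical best. The bound then follows from the maximal inequality for subGaussian variables.

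**Fact 2.3 (Multiplicative weights [CL06, Theorem 2.2]).** *Let $q_1,\dots,q_T\in[-1,1]^J$ and $\eta=\sqrt{\log(J)/T}$. Let $w_1$ be uniform and $w_{t+1}(v)\propto w_t(v)e^{\eta q_t(v)}$. Then $\sum_t\langle q_t,\mu-w_t\rangle\le2\sqrt{T\log J}$ for every $\mu\in\Delta_J$.*

**Fact 2.4 (Poisson sums).** *Take a Poisson process with finite intensity measure $\lambda$, and give each point $\omega$ an independent uniform sign $\sigma_\omega$. Put $I(g)=\sum_\omega\sigma_\omega g(\omega)$. Then $\mathbb E|I(g)|\le\|g\|_1$ and $\mathbb E I(g)^2=\|g\|_2^2$. For integrable $g$ and bounded $h$,*
$$\mathbb E[I(g)\sin I(h)]=\exp\Big(\int(\cos h-1)\,d\lambda\Big)\int g\sin h\,d\lambda .$$

The moment statements are standard. By the Mecke equation [LP17, Theorem 4.1], the left side of the last identity equals
$$\tfrac12\int g(\omega)\,\mathbb E\big[\sin(I(h)+h(\omega))-\sin(I(h)-h(\omega))\big]\,d\lambda(\omega)=\mathbb E\cos I(h)\int g\sin h\,d\lambda .$$
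The characteristic functional of the process gives $\mathbb E\cos I(h)=\exp\int(\cos h-1)\,d\lambda$.

## 3 LDP Protocols for Bounded Queries

Let $Q$ be any distribution on $[-1,1]^J$. For $x\in\mathbb R^J$, define the seminorm
$$M_k(x)=\mathbb E\max_{i\le k}|\langle q_i,x\rangle|,\qquad q_1,\dots,q_k\sim Q\text{ independently}.$$
It is at most $2$ on differences of distributions. In this section we estimate $\mu$ in this seminorm. Users answer by randomized response.

> **Algorithm 1** $\mathcal R$: local randomizer
>
> **Input:** query $q\in[-1,1]^J$, item $v$.
>
> Return $+1$ with probability $\frac12(1+\frac\epsilon3q(v))$, and $-1$ otherwise.

> **Algorithm 2** $\mathsf{Prot}_{\mathsf{MW}}(Q,k)$
>
> 1. Set $a=(k\ell(k)\gamma)^{1/4}$. If $a>1/2$, return the uniform distribution.
> 2. Set $T=\lceil\log(J)/a^2\rceil$ and $m=\lfloor n/T\rfloor$. Let $w_1$ be uniform.
> 3. For $t=1,\dots,T$:
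>    - Draw $k$ queries from $Q$. These queries and their negatives form $2k$ arms.
>    - To pull arm $q$, ask a new user $i$ for $\mathcal R(q,v_i)$ and subtract $\frac\epsilon3\langle q,w_t\rangle$.
>    - Select an arm $\hat q_t$ by Fact 2.2, using $m$ pulls.
>    - Update $w_t$ with $\hat q_t$ as in Fact 2.3.
> 4. Return $\hat w=\frac1T\sum_tw_t$.

In the non-interactive setting, the query sent to each user is independent of all messages. The loop is then just post-processing.

**Theorem 3.1 (Privacy Guarantee).** *Algorithm 2 is $\epsilon$-LDP, and each user sends at most one bit.*

*Proof.* An item affects the probability of a transcript through at most one call to $\mathcal R$. Changing the item changes that factor by at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon\le e^\epsilon$. ∎

**Theorem 3.2 (Accuracy of Algorithm 2).** *For every $\mu$,*
$$\mathbb E\,M_k(\mu-\hat w)\le C\,(k\,\ell(k)\,\gamma)^{1/4}.$$

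*Proof.* We may assume $a\le1/2$. Then $T\le2\log(J)/a^2$, so
$$\frac nT\ge\frac{k\ell(k)}{2a^2\epsilon^2}\ge2k .$$
Hence $m\ge2k$ and $m\ge k\ell(k)/(4a^2\epsilon^2)$.

Condition on the rounds before $t$, which determine $w_t$. The queries and users of round $t$ are fresh. Arm $q$ has mean $\frac\epsilon3\langle q,\mu-w_t\rangle$, so the best arm has expected mean $\frac\epsilon3M_k(\mu-w_t)$. Fact 2.2 gives
$$\mathbb E\langle\hat q_t,\mu-w_t\rangle\ \ge\ \mathbb E\,M_k(\mu-w_t)-\frac C\epsilon\sqrt{\frac{k\ell(k)}m}\ \ge\ \mathbb E\,M_k(\mu-w_t)-2Ca .$$
Average over $t$. By Fact 2.3, the left side averages to at most $2\sqrt{\log(J)/T}\le2a$. Convexity of $M_k$ completes the proof. ∎

**Corollary 3.3.** *For every $A\in[-1,1]^{d\times J}$ and $\rho\in(0,1]$, there is an $\epsilon$-LDP protocol with top-$\rho$ error at most $C(\gamma\,\ell(1/\rho)/\rho)^{1/4}$.*

*Proof.* Let $Q$ be uniform on the rows of $A$, take $k=\lceil1/\rho\rceil$, and output $A\hat w$. By Fact 2.1, $\mathrm{top}_\rho(Ax)\le\mathrm{top}_{1/k}(Ax)\le eM_k(x)$. ∎

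## 4 LDP Protocols for Queries in $L_p$

Fix $1<p<\infty$, and put $s=\max\{p,2\}$ and $\theta=\min\{1,2/p'\}$. Write $a_v$ for column $v$ of $A$ and $a_j(v)$ for its $j$-th entry.

### 4.1 Reduction to Bounded Queries

Sampling rows uniformly is not enough for $\mathcal C_p$, since some columns may be flat and others concentrated on a few rows. Instead, each item $v$ will sample row $j$ at rate $|a_j(v)|^p$. All items use the same randomness, so the result is a single bounded query.

**Lemma 4.1.** *For every $A\in\mathcal C_p$ there is a distribution $Q$ on $[-1,1]^J$ such that, whenever $\|x\|_1\le2$,*
$$\|Ax\|_p\le C_p\,\Phi(x)^\theta,\qquad\text{where}\quad\Phi(x)=\sum_{i\ge0}2^{-i/s}M_{2^i}(x).$$

*Proof.* For $q\sim Q$, write
$$X=\langle q,x\rangle,\qquad\Psi=\int_0^\infty\mathbb P(|X|>\beta)^{1/s}\,d\beta .$$
By Fact 2.1, it suffices to prove the bound with $\Psi$ in place of $\Phi(x)$. When $s=2$, Minkowski's inequality applied to $|X|=\int_0^\infty\mathbf 1\{|X|>\beta\}d\beta$ gives $(\mathbb EX^2)^{1/2}\le\Psi$.

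*The case $p=2$.* Draw $z\sim\mathcal N(0,I_d)$ and let $q(v)=e^{(\|a_v\|_2^2-1)/2}\sin\langle z,a_v\rangle$. Gaussian integration by parts gives $\langle y,Ax\rangle=\sqrt e\,\mathbb E[\langle z,y\rangle X]$ for all $y$. By Cauchy–Schwarz, $\|Ax\|_2\le\sqrt e\,\Psi$.

*The construction for $p\ne2$.* Let $\lambda$ be the product of counting measure and Lebesgue measure on $[d]\times(0,1]$. Define
$$b_v(j,t)=\operatorname{sign}(a_j(v))\,\mathbf 1\{t\le|a_j(v)|^p\},\qquad B=\sum_vx_vb_v .$$
The support of $b_v$ has measure $\|a_v\|_p^p\le1$. Integrating in $t$ recovers the matrix:
$$(Ax)_j=\frac1p\int_0^1t^{-1/p'}B(j,t)\,dt .\tag{2}$$
With $I$ as in Fact 2.4, the random query is
$$q(v)=e^{\|a_v\|_p^p-1}\,\sin\Big(\frac\pi2I(b_v)\Big)\in[-1,1].$$
Since $b_v$ takes values in $\{0,\pm1\}$, we have $\sin(\frac\pi2b_v)=b_v$ and $\cos(\frac\pi2b_v)-1=-|b_v|$. Fact 2.4 therefore gives $\mathbb E[I(g)q(v)]=e^{-1}\int gb_v\,d\lambda$. By linearity, for every integrable $g$,
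$$\int gB\,d\lambda=e\,\mathbb E[I(g)X].\tag{3}$$

*The case $p>2$.* Fix $y$ with $\|y\|_{p'}=1$, and let $g(j,t)=y_jt^{-1/p'}$. By (2) and (3),
$$p\,\langle y,Ax\rangle=e\,\mathbb E[I(g)X].$$
For every $\tau>0$ we have $\lambda\{|g|>\tau\}\le\sum_j(|y_j|/\tau)^{p'}=\tau^{-p'}$. Since $1<p'<2$, this implies
$$\int_{|g|>\tau}|g|\,d\lambda\le p\,\tau^{1-p'},\qquad\int_{|g|\le\tau}g^2\,d\lambda\le\frac{2\tau^{2-p'}}{2-p'} .$$
Let $F$ be any event of probability $u>0$, and split $g$ at $\tau=u^{-1/p'}$. Use the first moment bound of Fact 2.4 for the large part. For the small part, use the second moment and Cauchy–Schwarz. This yields
$$\mathbb E\big[|I(g)|\mathbf 1_F\big]\le\Big(p+\sqrt{\tfrac2{2-p'}}\Big)u^{1/p}.$$
Apply this to $F=\{|X|>\beta\}$ and integrate over $\beta$, to get $\mathbb E|I(g)X|\le C_p\Psi$. Taking the supremum over $y$ gives $\|Ax\|_p\le C_p\Psi$.

*The case $p<2$.* Taking $g=B$ in (3) and using Cauchy–Schwarz gives $\|B\|_2\le e\Psi$. Also $\|B\|_1\le\|x\|_1\le2$.

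Write $B_j=B(j,\cdot)$, and split the integral in (2) at $t=\tau$. Since $2/p'<1$,
$$|(Ax)_j|\le C_p\big(\tau^{1/p-1/2}\|B_j\|_2+\tau^{1/p-1}\|B_j\|_1\big).$$
For $B_j\ne0$, choose $\tau=(\|B_j\|_1/\|B_j\|_2)^2$. This gives
$$|(Ax)_j|^p\le C_p\,(\|B_j\|_2^2)^{p-1}\,\|B_j\|_1^{2-p}.$$
Sum over $j$ using Hölder's inequality, with exponents $1/(p-1)$ and $1/(2-p)$. We obtain $\|Ax\|_p^p\le C_p\|B\|_2^{2(p-1)}\|B\|_1^{2-p}$, and hence $\|Ax\|_p\le C_p\Psi^{2/p'}$. ∎

### 4.2 $(\epsilon,0)$ LDP Protocol for $\mathcal C_p$

By Theorem 3.2, the $i$-th term of $\Phi$ can be made roughly $2^{i(1/4-1/s)}\gamma^{1/4}$. These terms decrease for $s<4$ and increase for $s>4$. The protocol gives most of the users to the dominant end. We assume $\gamma\le1$, since otherwise any column of $A$ is a good enough answer.

> **Algorithm 3** $\mathsf{Prot}_p$
>
> **Input:** $A\in\mathcal C_p$.
>
> 1. Take $Q$ from Lemma 4.1. Let $L\ge0$ be the largest integer with $2^L\ell(2^L)\gamma\le1$.
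> 2. Put $\delta=2|1/s-1/4|$. Choose weights $\pi_0,\dots,\pi_L$ summing to $1$, proportional to $2^{-\delta i}$ if $s\le4$ and to $2^{\delta i}$ if $s>4$.
> 3. For each $i$, run $\mathsf{Prot}_{\mathsf{MW}}(Q,2^i)$ on its own group of $\lfloor\pi_in\rfloor$ users to obtain $\hat w_i$. An empty group returns the uniform distribution.
> 4. Let $\hat w$ minimize $\sum_{i=0}^L2^{-i/s}M_{2^i}(w-\hat w_i)$ over $w\in\Delta_J$.
> 5. Return $A\hat w$.

Step 4 is a convex program that involves no further data. The groups are disjoint, so Theorem 3.1 shows that Algorithm 3 is $\epsilon$-LDP, with at most one bit per user. It is sequential or non-interactive according to the version of Algorithm 2 that it uses.

**Theorem 4.2 (Accuracy of Algorithm 3).** *For all $d$, $J$ and $A\in\mathcal C_p$, the $L_p$ error of Algorithm 3 is at most*
$$C_p\cdot\begin{cases}\gamma^{(p-1)/(2p)}&1<p\le2,\\ \gamma^{1/4}&2\le p<4,\\ \bar\gamma^{1/4}\log^{5/4}(e/\gamma)&p=4,\\ \bar\gamma^{1/p}&p>4.\end{cases}$$

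*Proof.* Theorem 3.2 gives
$$\mathbb E\,M_{2^i}(\mu-\hat w_i)\le C\big(2^i\ell(2^i)\gamma/\pi_i\big)^{1/4}.$$
This also holds for an empty group, because the right side is then at least a constant.

The true distribution $\mu$ is feasible in Step 4. By the triangle inequality,
$$\sum_{i\le L}2^{-i/s}M_{2^i}(\mu-\hat w)\le2\sum_{i\le L}2^{-i/s}M_{2^i}(\mu-\hat w_i).$$
For $i>L$ we use $M_{2^i}\le2$. Therefore
$$\mathbb E\,\Phi(\mu-\hat w)\le C_p2^{-L/s}+C\sum_{i\le L}2^{i(1/4-1/s)}\Big(\frac{\ell(2^i)\gamma}{\pi_i}\Big)^{1/4}.\tag{4}$$
The definition of $L$ gives $2^L\le1/\gamma$ and $2^{-L}\le4\bar\gamma$. It also gives $\ell(2^i)\gamma\le2^{-L}$ for $i\le L$. There are three cases.

- **$s<4$.** Here $\pi_i\ge c_p2^{-\delta i}$, so term $i$ is at most $C_p\gamma^{1/4}2^{-\delta i/4}(i+1)^{1/4}$. Also $\bar\gamma^{1/s}\le C_p\gamma^{1/4}$. Hence (4) is at most $C_p\gamma^{1/4}$.
- **$s>4$.** Here $\pi_i\ge c_p2^{-\delta(L-i)}$, so term $i$ is at most $C_p2^{-L/s}2^{-\delta(L-i)/4}$. Hence (4) is at most $C_p\bar\gamma^{1/s}$.
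- **$s=4$.** Here $\pi_i=1/(L+1)$, so (4) is at most $C(L+1)^{5/4}2^{-L/4}$.

Lemma 4.1 and Jensen's inequality give $\mathbb E\|A(\mu-\hat w)\|_p\le C_p(\mathbb E\,\Phi(\mu-\hat w))^\theta$. For $p\le2$ we have $\theta/4=(p-1)/(2p)$, which completes the proof. ∎

## 5 On Tightness of the Bounds

In this section, the interactive setting ($\ell\equiv1$) covers all protocols of Section 2.1, including those that consult a user many times.

**Theorem 5.1.** *There are absolute constants $C_0,c>0$ such that the following hold whenever $C_0\log J\le n\epsilon^2\le J^{1/3}$.*

1. *For each $\rho\in(0,1]$, there is a matrix with entries $\pm1$ on which every $\epsilon$-LDP protocol has top-$\rho$ error at least $c\min\{1,(\gamma\,\ell(1/\rho)/\rho)^{1/4}\}$.*
2. *For each $p\ge2$, there is a matrix in $\mathcal C_p$ on which every $\epsilon$-LDP protocol has $L_p$ error at least $c\max\{\gamma^{1/4},\bar\gamma^{1/p}\}$.*
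3. *For each $1<p<2$, the same holds with the bound $c\,\gamma^{(p-1)/(2p)}$.*

*In each case $d=O(n\epsilon^2)$.*

We prove two lemmas first. The first combines the product structure of transcripts, as used in [DR19, JMNR19], with an orthogonality argument as in [ACST23]. Let $P_\mu$ denote the law of the transcript when the items are drawn from $\mu$.

**Lemma 5.2.** *Suppose that $\sum_j\langle f,\nu_j-\mu\rangle^2\le\tau\operatorname{Var}_\mu(f)$ for all $f\in\mathbb R^J$. Then every $\epsilon$-LDP protocol satisfies*
$$\sum_j\mathrm{KL}(P_\mu\|P_{\nu_j})\le\tau N .$$
*A non-interactive protocol also satisfies $\sum_j\mathrm{KL}(P_{\nu_j}\|P_\mu)\le3\tau N$.*

*Proof.* Fix the public coins. The probability of a transcript given the items is a product with one factor per user. By privacy, it can be written as a data-independent number times $\prod_if_i(v_i)$, where each $f_i:[J]\to[1,e^\epsilon]$ depends on the transcript.

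For a distribution $\nu$, let $R_i=\langle f_i,\nu\rangle/\langle f_i,\mu\rangle$. This is the likelihood ratio, relative to $P_\mu$, of the experiment in which only user $i$ samples from $\nu$. Thus $\mathbb E_{P_\mu}R_i=1$. Using $u-1-\log u\le(u-1)^2/u$ and $f_i\ge1$,
$$\mathrm{KL}(P_\mu\|P_\nu)=\sum_i\mathbb E_{P_\mu}[R_i-1-\log R_i]\le\sum_i\mathbb E_{P_\mu}\langle f_i,\nu-\mu\rangle^2 .$$
Sum over $\nu=\nu_j$, and note that $\operatorname{Var}_\mu(f_i)\le(e^\epsilon-1)^2/4\le\epsilon^2$. This proves the first claim.

For the second claim, exchange $\mu$ and $\nu$ in the display. In a non-interactive protocol, $f_i$ depends only on the message of user $i$. Replacing $\mathbb E_{P_\nu}$ by $\mathbb E_{P_\mu}$ in the $i$-th term therefore costs a factor of at most $e^\epsilon\le3$. Finally, average over the coins. ∎

The second lemma hides $k$ biased queries among $d$ random ones. Tilts of random matrices also appear in central-model lower bounds [LT25]. The useful point here is that $\log J$ only needs to be of order $k\beta^2+\log(d/\beta)$, although there are $\binom dk$ possible hidden sets.

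**Lemma 5.3.** *Let $0<\beta\le1/2$ and $1\le k\le d/16$. Suppose that*
$$J\ge10^5\,d^2\beta^{-2}e^{k\beta^2}\qquad\text{and}\qquad N\beta^2\le d\,\ell(d/k)/200 .$$
*Then there is $A\in\{\pm1\}^{d\times J}$ on which every $\epsilon$-LDP protocol has top-$(k/d)$ error at least $\beta/20$.*

*Proof.* **Choosing the matrix.** Let the rows $a_1,\dots,a_d$ have independent uniform signs. For $S\subseteq[d]$, let $\mu_S$ be the distribution proportional to
$$W_S(v)=\prod_{j\in S}(1+\beta a_j(v)).$$
Call a set $S$ of size $k-1$ *good* if
$$\sum_{j\notin S}\langle a_j,\mu_S\rangle^2+\sum_{\substack{j,j'\notin S\\ j\ne j'}}\langle a_ja_{j'},\mu_S\rangle^2\le(\beta/10)^2,$$
where $a_ja_{j'}$ is the entrywise product.

Fix $S$. The normalizer $J^{-1}\sum_vW_S(v)$ has mean $1$ and variance at most $e^{k\beta^2}/J$. There are at most $d^2$ numerators, of the forms $J^{-1}\sum_vW_S(v)a_j(v)$ and $J^{-1}\sum_vW_S(v)a_j(v)a_{j'}(v)$. Each has second moment at most $e^{k\beta^2}/J$.

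The set $S$ is good if the normalizer is at least $1/2$ and the squared numerators sum to at most $(\beta/20)^2$. By Chebyshev's and Markov's inequalities, this fails with probability at most
$$(4+400d^2/\beta^2)\,e^{k\beta^2}/J\le1/100 .$$
Fix a matrix for which at least $99\%$ of the sets are good.

**Adding one biased query.** Let $S$ be good and $j\notin S$. Write $m_j=\langle a_j,\mu_S\rangle$ and $S+j=S\cup\{j\}$. Then $\mu_{S+j}=\mu_S\cdot(1+\beta a_j)/(1+\beta m_j)$, and $|\beta m_j|\le1/40$. Consequently,
$$\langle a_j,\mu_{S+j}\rangle\ge\frac{3\beta}4,\qquad|\langle a_{j'},\mu_{S+j}\rangle|\le\frac\beta4\quad\text{for }j'\notin S+j.\tag{5}$$
Moreover,
$$\langle f,\mu_{S+j}-\mu_S\rangle=\frac{\beta\operatorname{Cov}_{\mu_S}(f,a_j)}{1+\beta m_j}.$$
The Gram matrix of $(a_j)_{j\notin S}$ in $L_2(\mu_S)$ is within $1/20$ of the identity in Frobenius norm. Lemma 5.2 therefore applies to $\mu_S$ and $(\mu_{S+j})_{j\notin S}$, with $\tau=2\beta^2$.

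**The added query is often missed.** Let $\Lambda$ be the set of indices of the $2k$ largest estimates, with ties broken by a fixed rule. Fix a good $S$, and draw $j$ uniformly from outside $S$. There are at least $d/2$ choices for $j$.

If the data come from $\mu_S$, the transcript is independent of $j$, so $\mathbb P(j\in\Lambda)\le4k/d\le1/4$. Now let the data come from $\mu_{S+j}$.

In the interactive setting, Lemma 5.2 and Pinsker's inequality give
$$\mathbb P(j\in\Lambda)\le\tfrac14+\sqrt{2\beta^2N/d}\le\tfrac34 .$$
In the non-interactive setting, apply data processing for KL divergence to the event $\{j\in\Lambda\}$. The second claim of Lemma 5.2 gives
$$\mathbb P(j\in\Lambda)\le\frac{12\beta^2N/d+\log2}{\log(d/(4k))}\le\frac34 .$$
The last step uses $\log(d/(4k))\ge\max\{\log4,\ \ell(d/k)/3\}$.

**From misses to errors.** Draw a uniform set $V$ of size $k$, and run the protocol on $\mu_V$. Let $U$ count the $j\in V$ such that $V\setminus\{j\}$ is good and $j\notin\Lambda$. The previous step gives $\mathbb EU\ge0.99k/4\ge k/5$.

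Suppose $U\ge1$. By (5), the $U$ counted queries have true answers at least $3\beta/4$, and all queries outside $V$ have true answers at most $\beta/4$. There are two cases.

- All counted queries have estimates at most $\beta/2$. Then each has error at least $\beta/4$.
- Some counted query has an estimate above $\beta/2$. Then so does every query in $\Lambda$. At least $k$ of these lie outside $V$, and each of those has error at least $\beta/4$.

In both cases the $k$ largest errors have mean at least $U\beta/(4k)$. Taking expectations proves the lemma. ∎

**Proof of Theorem 5.1.** Taking $C_0$ large makes $J$ large and $\gamma\le1/32$.

*Part 1.* It suffices to treat $\gamma\le\rho\le1/32$. Smaller $\rho$ follow by monotonicity, and larger $\rho$ follow from $\mathrm{top}_\rho\ge\mathrm{top}_{1/32}/32$. With $c_1=1/6400$, set
$$\beta^4=\min\Big\{\frac1{16},\ \frac{c_1\gamma\,\ell(1/\rho)}\rho\Big\},\qquad k=\Big\lfloor\frac{\log J}{4\beta^2}\Big\rfloor,\qquad d=\Big\lfloor\frac k\rho\Big\rfloor .$$
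Then $1\le k\le d/16$. We also have $d\ge\log(J)/(16\beta^2\rho)$ and $\ell(d/k)\ge\ell(1/\rho)/2$. Together these give $N\beta^2\le d\,\ell(d/k)/200$.

Since $\rho\ge\gamma$, we have $\beta^4\ge c_1\gamma/\rho$, and hence $d/\beta\le N/c_1$. Therefore
$$d^2\beta^{-2}e^{k\beta^2}\le c_1^{-2}J^{2/3}J^{1/4},$$
which is at most $10^{-5}J$ for large $J$. Lemma 5.3 applies, and $\rho\le k/d$ gives the claim.

*Part 2.* Multiply a matrix from Part 1 by $d^{-1/p}$, which places it in $\mathcal C_p$, and use (1). The choice $\rho=1$ gives $c\gamma^{1/4}$. The choice $\rho=\bar\gamma$ gives $c\bar\gamma^{1/p}$, because $\ell(1/\bar\gamma)\ge c\,\ell(1/\gamma)$.

*Part 3.* Let $k=\lfloor\frac12\log_2J\rfloor$ and $b=\lceil\sqrt{3N/k}\,\rceil$. Then $b2^k\le J$, so we may use $[b]\times\{\pm1\}^k$ as the domain. There are $d=bk$ queries, arranged in $b$ blocks. The column of item $(g,x)$ equals $k^{-1/p}x$ in block $g$ and is zero elsewhere. For $z\in\{\pm1\}^{b\times k}$, let
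$$\mu_z(g,x)=\frac1b\prod_{h=1}^k\frac{1+z_{gh}x_h/2}2 .$$
The true answer to query $(g,h)$ is $z_{gh}/(2bk^{1/p})$.

Flipping $z_{gh}$ multiplies $\mu_z$ by $1+\psi_{gh}$. Here $\psi_{gh}=-z_{gh}x_h/(1+z_{gh}x_h/2)$ on block $g$, and it vanishes elsewhere. These functions are centered and orthogonal in $L_2(\mu_z)$, with squared norm $4/(3b)$. By Bessel's inequality and Lemma 5.2, the average KL divergence over the $bk$ flips is at most $4N/(3b^2k)\le1/2$. The average total variation distance is thus at most $1/2$.

Draw $z$ uniformly, and let $\phi$ be the fraction of queries whose estimate does not have the sign of the true answer. Pairing each $z$ with its flips shows that $\mathbb E\phi\ge1/4$. The $L_p$ norm of the error is at least
$$\frac{(\phi bk)^{1/p}}{2bk^{1/p}}\ge\frac\phi2\,b^{-1/p'} .$$
Since $b=O(\gamma^{-1/2})$, its expectation is at least $c\gamma^{1/(2p')}$. ∎

Theorems 4.2 and 5.1 determine the exponent for every $1<p<\infty$, and the rate up to constants for every $p\ne4$. At $p=4$ they differ by $\log^{5/4}(e/\gamma)$ in both settings. We have not determined whether any part of that factor is necessary.
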